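# Linear-Convex Control and the Limits of Optimal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite horizon control problem with linear dynamics and convex costs, in which the state cost is finite-valued and the control cost is coercive, arcs generated by the optimal feedback are known to be optimal if they stay in the interior of the domain of the value function. The paper shows that the interiority condition can be removed, although not for general convex problems of Bolza. Finiteness of the state cost cannot be removed, even to allow polyhedral state constraints. The main example is a point mass in the orthant of $\mathbb R^4$, with accelerations in a particular simplex. For every horizon, finite or infinite, and all positive definite quadratic weights, the closed loop system has nonoptimal solutions that start from rest at the corner. When the horizon is infinite and the corner is the set point, such solutions leave the set point and make arbitrarily large excursions.

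## 1 Introduction

An optimal feedback should reproduce the optimal arcs of a control problem, and it should produce no other arcs. Rockafellar and Goebel, in Ref. [12], single out the second requirement as the harder and more important one. Their Theorem 2.6, which draws on Ref. [8], establishes it for the Linear-Convex Regulator ($\mathcal{LCR}$) under two restrictions. The arc must lie in the interior of the domain of the value function at almost all times, and the state cost must be finite, so that state constraints are excluded.

We determine which of these restrictions are needed. The first is not (Theorem 2.2), although it becomes necessary in the general duality framework of Ref. [13] (Example 2.3). The second is needed even if the first is kept (Theorem 3.3).

The main results show that the failure occurs in a Linear-Quadratic Regulator with polyhedral constraints. We construct a simplex $U\subset\mathbb R^4$, with $0\in\operatorname{int}U$, and consider
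$$\ddot y=u\in U,\qquad y\ge0,\qquad y(0)=\dot y(0)=0 .$$
For all positive definite weights and every set point in the orthant, the optimal feedback admits solutions that are optimal from every positive time on, but not from time $0$ (Theorems 3.7 and 4.1). Consequently, no feedback law that reproduces all optimal arcs can exclude them. On the infinite horizon, their costs are finite but arbitrarily large. If the set point is the corner, it attracts all optimal arcs of finite cost and yet is not Lyapunov stable.

We are not aware of an earlier example of this behavior with linear dynamics, quadratic costs, and polyhedral constraints. In discrete time, by contrast, finite horizon problems of this kind have a value function and an optimal feedback that are continuous on the feasible set; see Ref. [2].

## 2 Feedback optimality in finite horizon problems

Characterizations of optimal arcs as the solutions of a differential inclusion built from a locally Lipschitz value function go back to Berkovitz, Ref. [3], and Frankowska, Ref. [6]; see also Ref. [5]. For convex problems, the value function was studied by Rockafellar and Wolenski in Ref. [13], and the feedback by Goebel in Ref. [8]. The difficulty addressed here is that Lipschitz continuity may be lost on the boundary of the domain.

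### 2.1 The regulator and its optimal feedback

The problem $\mathcal{LCR}(\tau,\xi)$ is to minimize
$$\int_\tau^T \ell(x(t),u(t))\,dt+g(x(T)),\qquad \ell(x,u)=q(Cx)+r(u),$$
over integrable controls $u$, subject to $\dot x=Ax+Bu$ and $x(\tau)=\xi$. Its optimal value is $V(\tau,\xi)$.

**Standing Assumptions.** *The extended-real-valued functions $q$, $r$, $g$ are convex, lower semicontinuous (lsc.), nonnegative, and vanish at $0$. The function $r$ is coercive: $r(u)/|u|\to\infty$ as $|u|\to\infty$.*

These are the assumptions of Ref. [12], except that $q$ need not be finite. We use the following standard facts. The conjugate $r^*$ is finite and continuous. The function $V$ is convex in $\xi$ and satisfies the dynamic programming principle. By weak compactness in $L^1$ of controls of bounded cost, $V$ is lsc. in $(\tau,\xi)$, and optimal controls exist wherever $V$ is finite.

The *optimal feedback* is
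$$\Phi(t,x)=\partial r^*(-B^*\partial_\xi V(t,x)),$$
where $\partial$ is the subdifferential of convex analysis and $B^*$ is the transpose of $B$. An integrable control $u$, with the arc $x$ from $(\tau,\xi)$, is a *closed loop control* if
$$u(t)\in\Phi(t,x(t))\quad\text{for almost all }t\in[\tau,T].\tag{1}$$
For finite $q$, Theorem 2.6 of Ref. [12] gives two implications. Optimal controls satisfy (1) if $\partial_\xi V(\tau,\xi)\ne\emptyset$. Conversely, (1) implies optimality provided that
$$x(t)\in\operatorname{int}\operatorname{dom}V(t,\cdot)\quad\text{for almost all }t\in[\tau,T].\tag{2}$$

### 2.2 A sufficiency criterion

Given a control $u$ with arc $x$, let
$$\varphi(t)=\int_\tau^t\ell(x,u)\,ds+V(t,x(t)).$$
This function is nondecreasing and lsc. It starts at $V(\tau,\xi)$ and ends at the cost of $u$.

**Lemma 2.1 (sufficiency criterion)** *Let $u$ be a closed loop control, and let $\varphi(\tau')<\infty$ for some $\tau'\in(\tau,T]$. Suppose there is a constant $K$ such that*
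$$V(t,x(t))\le V(t,\hat x(t))+K|\hat x(t)-x(t)|$$
*whenever $\tau\le s<t\le\tau'$ and $\hat x$ is optimal for $\mathcal{LCR}(s,x(s))$. Then $\varphi$ is constant on $[\tau,\tau']$.*

**Proof.** With $\hat u$ the optimal control that generates $\hat x$, we have
$$\varphi(t)-\varphi(s)=\int_s^t[\ell(x,u)-\ell(\hat x,\hat u)]\,d\sigma+V(t,x(t))-V(t,\hat x(t)),\tag{3}$$
while $\hat x(t)-x(t)=\int_s^te^{A(t-\sigma)}B(\hat u-u)\,d\sigma$. Hence, for a constant $K'$,
$$0\le\varphi(t)-\varphi(s)\le\int_s^t\Big[\ell(x,u)+K'|u|+\sup_w\{K'|w|-r(w)\}\Big]d\sigma .$$
The supremum is finite by coercivity, so $\varphi$ is absolutely continuous on $[\tau,\tau']$.

Let $t\in(\tau,\tau')$ be a Lebesgue point of $u$, $r(u)$, and $q(Cx)$ at which $u(t)\in\partial r^*(-B^*\pi)$ for some $\pi\in\partial_\xi V(t,x(t))$. Put $\beta(\sigma)=-B^*e^{A^*(t-\sigma)}\pi$. The subgradient inequality, applied in (3), gives
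$$\varphi(t)-\varphi(s)\le\int_s^t[q(Cx)-q(C\hat x)]\,d\sigma+\int_s^t[r(u)+r^*(\beta)-\beta\cdot u]\,d\sigma .$$
The second integrand vanishes at $\sigma=t$, so its integral is $o(t-s)$ as $s\uparrow t$. Since $\int_s^tr(\hat u)\,d\sigma\le\varphi(\tau')$, coercivity gives $\sup_{[s,t]}|\hat x-x(t)|\to0$. As $q$ is lsc., the first integral is at most $o(t-s)$. Thus $\dot\varphi=0$ almost everywhere. □

### 2.3 Finite state costs

**Theorem 2.2 (optimal feedback – no interiority)** *Suppose that $q$ is finite and $V(\tau,\xi)<\infty$. Then every closed loop control from $(\tau,\xi)$ is optimal for $\mathcal{LCR}(\tau,\xi)$.*

**Proof.** Let $u$ be a closed loop control. Since $\varphi$ is nondecreasing and lsc., there is a last time at which it equals $\varphi(\tau)$. If this time is less than $T$, we can restart the problem there. So it is enough to show that, if $\tau<T$, then $\varphi$ is constant on some interval $[\tau,\tau+\delta]$.

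For a control $w$ with arc $x_w$ from $(\tau,\xi)$, put $z_w(t)=e^{-At}x_w(t)$. Then $\dot z_w=B_tw$, where $B_t=e^{-At}B$. Let $\bar V(t,z)=V(t,e^{At}z)$, and fix an optimal control $u^*$.

Let $\mathcal A$ consist of the integrable controls $w$ with $g(x_w(T))<\infty$ and $r(w(s))<\infty$ for almost all $s$. Integrability of $r(w)$ is not required. Define
$$M=\operatorname{span}\Big\{\int_EB_s(w-u^*)\,ds\ \Big|\ w\in\mathcal A,\ E\subset[\tau,T]\text{ measurable}\Big\},\qquad Z(t)=z_{u^*}(t)+M .$$
For $w\in\mathcal A$, we have $B_s(w(s)-u^*(s))\in M$ almost everywhere and $z_w(t)\in Z(t)$. By (1), both $r(u(t))$ and $V(t,x(t))$ are finite for almost all $t$. For such $t$, the control $u$ on $[\tau,t]$, followed by an optimal control from $(t,x(t))$, is in $\mathcal A$. So the two inclusions hold for $w=u$ as well.

We claim that there exist $\delta,\eta,K>0$ such that
$$\bar V(t,z)\le K\quad\text{if }t\in[\tau,\tau+\delta],\ z\in Z(t),\ |z-z_u(t)|\le\eta.\tag{4}$$
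This is clear if $M=\{0\}$. Otherwise, choose a basis
$$a_i=\int_{E_i}B_s(w_i-u^*)\,ds,\qquad i=1,\dots,d,$$
of $M$, with $w_i\in\mathcal A$. Small changes within $M$ preserve a basis, so we may assume that each $E_i$ is bounded away from $\tau$ and that $r(w_i)$ is bounded on $E_i$.

Let $w_i^N$ equal $w_i$ where $r(w_i)\le N$, and $u^*$ elsewhere. Take $N$ so large that $w_i^N=w_i$ on $E_i$. For $\varepsilon\in[-1,1]^d$, set
$$w^\varepsilon=u^*+\frac1{2d}\sum_i(1+\varepsilon_i1_{E_i})(w_i^N-u^*),\qquad z_T=\frac12z_{u^*}(T)+\frac1{2d}\sum_iz_{w_i}(T).$$
By convexity, $r(w^\varepsilon)\le r(u^*)+N$ and $g(e^{AT}z_T)<\infty$. For $t$ near $\tau$, the control $w^\varepsilon$ steers $z$ at time $t$ to $z_T$ at time $T$ exactly when
$$\frac1{2d}\sum_i\varepsilon_ia_i=[z_T-z_{w^0}(T)]+[z_{w^0}(t)-z].$$
Both brackets lie in $M$ if $z\in Z(t)$. The first tends to $0$ as $N\to\infty$. Once $N$ is fixed, the second is uniformly small for the pairs $(t,z)$ in (4), provided $\delta$ and $\eta$ are small. The equation then has a solution $\varepsilon\in[-1,1]^d$. The resulting arcs are uniformly bounded, and $q$, being finite, is bounded on bounded sets. This proves (4).

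Since $\bar V(t,\cdot)$ is convex and nonnegative, (4) implies
$$\bar V(t,z_u(t))\le\bar V(t,z)+(K/\eta)|z-z_u(t)|\quad\text{for all }z\in Z(t).\tag{5}$$
It also implies that $\bar\pi\cdot a\le(K/\eta)|a|$ for all $a\in M$ and all subgradients $\bar\pi$ of $\bar V(t,\cdot)$ at $z_u(t)$. By (1), $-B_t^*\bar\pi\in\partial r(u(t))$ for one such $\bar\pi$. Hence
$$r(u(t))\le r(u^*(t))+(K/\eta)\,|B_t(u^*(t)-u(t))|$$
almost everywhere on $[\tau,\tau+\delta]$. Together with (4), this gives $\varphi(\tau+\delta)<\infty$.

Finally, an optimal control from $(s,x(s))$, preceded by $u$, belongs to $\mathcal A$. So (5) supplies the inequality required in Lemma 2.1. □

In particular, when $q$ is finite and $\partial_\xi V(\tau,\xi)\neq\emptyset$, condition (1) is necessary and sufficient for optimality.

### 2.4 General problems of Bolza

In the framework of Ref. [13], recalled in Section 2.3 of Ref. [12], one minimizes $\int_\tau^TL(x,\dot x)\,dt+g(x(T))$, with $L$ and $g$ proper, lsc., and convex. Each set $\operatorname{dom}L(x,\cdot)$ must contain a point of norm at most a constant times $1+|x|$, so there are no state constraints. A growth condition is also imposed, which holds if $L$ is bounded below by a coercive nondecreasing function of $|v|$. With $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$, the closed loop inclusion is
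$$\dot x(t)\in\partial_pH\big(x(t),-\partial_\xi V(t,x(t))\big).\tag{6}$$
Theorem 2.2 does not extend to this setting.

**Example 2.3 (interiority in problems of Bolza)** Let $S=\{(x_1,x_2,v_2)\mid x_2\ge0,\ v_2+4x_1\le6\sqrt{x_2}\}$, a closed convex set containing $0$. For $x,v\in\mathbb R^2$, let
$$L(x,v)=\begin{cases}\max\{0,|v|-9\}^2&\text{if }v_1\ge1+\operatorname{dist}((x_1,x_2,v_2),S),\\ \infty&\text{otherwise.}\end{cases}$$
Let $g(x)=-x_2$ if $x_1\le1$, and $g(x)=\infty$ otherwise. The assumptions just listed hold. On $[0,1]$, the arc $x(t)=(t,t^2)$ has cost $-1$. It is not optimal, since $(t,4t^2)$ has cost $-4$.

Nevertheless, $x$ satisfies (6) at every $t_0\in(0,1)$. The vector $n(t)=(4,-3/t,1)$ is normal to $S$ at $(t,t^2,2t)$. Choose $K\ge t^{-3}|n(t)|$ on $[t_0,1]$, and let $p(t)=(-K-2t^{-2},t^{-3})$. For $(x',v')\in\operatorname{dom}L$ and $t\in[t_0,1]$,
$$\dot p(t)\cdot(x'-x(t))+p(t)\cdot(v'-\dot x(t))\le(t^{-3}|n(t)|-K)(v_1'-1)\le0 .$$
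Thus $(\dot p,p)\in\partial L(x,\dot x)$, and in particular $\dot x\in\partial_pH(x,p)$. Also, $-p(1)\in\partial g(x(1))$. Integrating the subgradient inequality for $L$ along any competing arc, and adding that for $g$, gives $-p(t_0)\in\partial_\xi V(t_0,x(t_0))$.

## 3 Polyhedral state constraints

Under state constraints, continuity of the value function is usually derived from an inward pointing condition, following Soner, Ref. [14]. That condition fails when positions are constrained and accelerations are controlled.

Self-similar arcs with accumulating switches or contacts originate with Fuller, Ref. [7], and, for state constraints, Robbins, Ref. [10]; see also Ref. [15]. Bettiol, Bressan, and Vinter, in Ref. [4], used arcs that zigzag near a corner to disprove linear estimates on the distance to feasible arcs. In unilateral mechanics, impacts that accumulate at the initial time are a known source of nonuniqueness; see Ref. [1]. We borrow this general picture. The additional ingredient is a convex lsc. functional that depends only on the behavior of a control near the initial time, and which can therefore be added to the cost without affecting optimality at later times.

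### 3.1 A point mass in an orthant

Let $e_k$ be the coordinate vectors of $\mathbb R^4$, with coordinate indices read modulo $4$, and let $\mathbf 1=(1,1,1,1)$. Vector inequalities are componentwise. Fix
$$\rho=\frac65,\qquad\gamma=\frac56,\qquad\theta=\frac{1926}{1921},\qquad b=\frac{144}{61\,\theta}=2.354\ldots,$$
and put
$$w^k=b\mathbf 1+e_{k+1}-10e_{k+2},\qquad U=\operatorname{conv}\{w^0,w^1,w^2,w^3,-\mathbf 1\}.$$
The vectors $w^k$ form a circulant matrix whose eigenvalues, $4b-9$ and $\omega-10\omega^2$ for $\omega=-1,\pm i$, are nonzero. Their sum is $(4b-9)\mathbf 1>0$. Hence $U$ is a simplex and $0\in\operatorname{int}U$.

For the rest of the paper, the system is
$$\dot y=v,\qquad\dot v=u,\qquad u\in U,\qquad y\ge0,\tag{7}$$
with state $x=(y,v)$. A control is *admissible* on $[0,h]$ if it and its arc from $x(0)=0$ satisfy (7) there. The vertex $w^k$ brakes the approach to the wall $y_{k+1}=0$ as hard as possible, but it also throws the mass toward the wall $y_{k+2}=0$.

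### 3.2 A self-similar arc and its adjoint

The numbers $f_m=(w^{k-m-1}-w^{k-m})_k$ do not depend on $k$. For $m=0,1,2,\dots$ they repeat the pattern $1,-11,10,0$. Thus
$$f(z)=\sum_{m\ge0}f_mz^m=\frac{1-10z}{1+z+z^2+z^3},\qquad f(\gamma)=-b\theta,\qquad f(\gamma^2)=-b\theta^2.\tag{8}$$

Consider an increasing sequence $(s_k)_{k\in\mathbb Z}$ of positive times with $\sum_{k\le0}s_k<\infty$, and the control equal to $w^k$ on $[s_k,s_{k+1})$. Summation by parts shows that its arc from the origin satisfies, on $[s_k,s_{k+1}]$,
$$y_k(t)=\tfrac12bt^2+\alpha_kt-\tfrac12\beta_k,\qquad\alpha_k=\sum_{m\ge0}f_ms_{k-m},\qquad\beta_k=\sum_{m\ge0}f_ms_{k-m}^2.\tag{9}$$
Let $u^0$ and $x^0=(y^0,v^0)$ correspond to $s_k=\rho^k$, and put $t_k=\theta\rho^k\in(\rho^k,\rho^{k+1})$.

**Lemma 3.1 (the self-similar arc)** *The control $u^0$ is admissible on $[0,\infty)$. The positive zeros of $y_i^0$ are exactly the times $t_k$ with $k\equiv i \pmod 4$.*

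**Proof.** By (8) and (9), $y_k^0(t)=\frac12b(t-t_k)^2$ on $[\rho^k,\rho^{k+1}]$. The formula persists up to $\rho^{k+2}$, because $w^{k+1}_k=b$. On $[\rho^{k+3},\rho^{k+4}]$ the acceleration is $b+1$, and integrating backward from $\rho^{k+4}$ gives
$$y_k^0(t)=\tfrac12b(t-t_{k+4})^2+\tfrac12(t-\rho^{k+4})^2>0 .$$
On $[\rho^{k+2},\rho^{k+3}]$ the acceleration is $b-10<0$. There $y_k^0$ is concave and positive at both endpoints. □

To construct an adjoint arc, consider $\theta f(z)-f(\gamma z)$. Over the product of the two denominators from (8), its numerator is
$$N(z)=(\theta-1)+\frac{55}6\sum_{i=1}^3\Big(\frac45-\theta\gamma^{i-1}\Big)z^i+\frac{25}3(1-\theta\gamma^2)z^4 .$$
The coefficients have signs $+,-,-,+,+$, so by Descartes' rule $N$ has at most two positive zeros, counted with multiplicity. One is $\gamma$, by (8). Moreover, $N(0)>0$, while
$$N(z)<0.0027-1.8z+z^3+3z^4\quad\text{for }z>0,$$
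which gives $N(1/500)<0$. So the positive zeros of $N$ are $\gamma$ and a number $\zeta\in(0,1/500)$, and both are simple.

For $t>0$, define
$$p(t)=\sum_{k\in\mathbb Z}\zeta^k\max\{0,\theta-\gamma^kt\}\,e_k .$$
This piecewise affine function satisfies $p_{i+1}(\rho t)=\zeta p_i(t)$. Its second derivative is the nonnegative vector measure $\mu$ with mass $(\gamma\zeta)^ke_k$ at $t_k$.

**Lemma 3.2 (maximum condition)** *If $t>0$ is not an integer power of $\rho$, then $u^0(t)$ is the unique maximizer of $p(t)\cdot u$ over $u\in U$.*

**Proof.** By self-similarity, we need only consider $t\in(1,\rho)$. Put
$$h_k=p\cdot(w^k-b\mathbf 1)=p_{k+1}-10p_{k+2}.$$
These functions are affine on $[1,\theta]$ and on $[\theta,\rho]$. By the choice of $\zeta$,
$$h_3(1)-h_0(1)=\sum_{m\ge0}f_m\zeta^m(\theta-\gamma^m)=\theta f(\zeta)-f(\gamma\zeta)=0 .$$
On $[1,\theta]$, we have $p_1\ge\zeta/6$ and $p_2,p_3\le2\zeta^2\le\zeta/250$. Also, $p_0(\theta)\le\zeta/250$. Hence, on this interval,
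$$h_0\ge\zeta/6-\zeta/25>\zeta/250\ge\max\{h_1,h_2,h_3(\theta)\}.$$
So $h_0$ is positive and maximal among the $h_k$ at $t=1$, and positive and strictly maximal at $t=\theta$. It is positive and maximal at $t=\rho$ too, since $h_k(\rho)=\zeta h_{k-1}(1)$. It is therefore positive and strictly maximal throughout $(1,\rho)$. For the remaining vertex, $p\cdot w^0>0>-p\cdot\mathbf 1$. □

Define
$$D(t,u)=p(t)\cdot(u^0(t)-u),\qquad P(t)=(-\dot p(t+),p(t)).$$
Then $D\ge0$ for $u\in U$, and $D(\rho^4t,u)=\zeta^4D(t,u)$. Along any arc $x$ of (7), put
$$\Delta(t)=P(t)\cdot(x(t)-x^0(t)).$$
Integration by parts and $y^0_k(t_k)=0$ give, for $0<s<t$,
$$\Delta(s)=\Delta(t)+\int_s^tD(\sigma,u(\sigma))\,d\sigma+\int_{(s,t]}y\cdot d\mu .\tag{10}$$
In particular, $\Delta$ is nonincreasing.

**Theorem 3.3 (optimal feedback – failure in the interior)** *Consider the dynamics in (7), with $Cx=y$. Let $q$ be the indicator of $\{y\mid y\ge0\}$ and $r$ the indicator of $U$. For every $T>0$, there is a positive semidefinite quadratic $g$ for which $u^0$ and $x^0$ satisfy (1) and (2) on $[0,T]$, but $u^0$ is not optimal for $\mathcal{LCR}(0,0)$.*

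**Proof.** For the arc $x\equiv0$, self-similarity gives $\Delta(\rho^4T)=(\rho\zeta)^4\Delta(T)$, while (10) and Lemma 3.2 give $\Delta(\rho^4T)<\Delta(T)$. As $\rho\zeta<1$, the number $K=-P(T)\cdot x^0(T)$ is positive. Let
$$g(x)=\frac{(P(T)\cdot x)^2}{2K},$$
so that $\nabla g(x^0(T))=-P(T)$. The cost of $u^0$ is $K/2$, whereas $V(0,0)=0$.

Let $t>0$. For any arc of (7) on $[t,T]$ with $x(t)=\xi$,
$$g(x(T))\ge g(x^0(T))-\Delta(T)\ge g(x^0(T))-P(t)\cdot(\xi-x^0(t)).$$
Hence $-P(t)\in\partial_\xi V(t,x^0(t))$. Since $B^*P=p$, Lemma 3.2 yields (1).

To verify (2), fix $t\in(0,T)$ different from all $t_k$. For each of the finitely many $t_k\in(t,T]$, let $I_k=(\max\{t,\rho^k\},t_k)$, and consider the control
$$u^0+\eta\sum_k\varepsilon_k1_{I_k}(w^{k-1}-w^k).$$
The $k$th term increases $y_k(t_k)$, because $f_0=1$, and it has no effect at the earlier contact times. So the numbers $\varepsilon_k>0$ can be chosen successively to make the total change in every $y_k(t_k)$ positive. For small $\eta>0$, this control takes values in $U$, and by Lemma 3.1 its arc from $(t,x^0(t))$ has $y>0$ on $[t,T]$. The same control is then feasible from all nearby states. □

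### 3.3 A convex functional of the initial behavior

For $u$ admissible on some interval $[0,h]$, write $\Delta_u$ for the function $\Delta$ along its arc. By (10), we can define
$$\Lambda(u)=\lim_{t\downarrow0}\Delta_u(t)=\sup_{0<t\le h}\Delta_u(t)\in(-\infty,\infty].$$
The first expression shows that controls which agree near $0$ have the same value of $\Lambda$. The second shows that $\Lambda$ is convex, weakly lsc. in $L^2$, and bounded below on the controls admissible on $[0,h]$.

Admissibility is preserved by the rescaling $u\mapsto u(c\,\cdot)$, $c>0$, which replaces $y$ by $c^{-2}y(c\,\cdot)$. Self-similarity gives
$$\Lambda(u(\rho^{-4j}\cdot))=(\rho\zeta)^{4j}\Lambda(u).\tag{11}$$

**Lemma 3.4 (asymptotic self-similarity)** *If $U$-valued controls $u_j$ satisfy $\int_0^{h}D(t,u_j(t))\,dt\to0$, then $u_j\to u^0$ in measure on $[0,h]$. If $\Lambda(u)<\infty$, then $u(\rho^{-4j}\cdot)\to u^0$ in measure on bounded intervals as $j\to\infty$.*

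**Proof.** Every subsequence has a further subsequence along which $D(t,u_j(t))\to0$ almost everywhere. Along it, $u_j\to u^0$ almost everywhere, by Lemma 3.2 and compactness of $U$. This proves the first statement. The second follows from the first, since for $u$ admissible on $[0,h]$,
$$\int_0^{\rho^{4j}h}D(t,u(\rho^{-4j}t))\,dt=(\rho\zeta)^{4j}\int_0^hD(t,u(t))\,dt\le(\rho\zeta)^{4j}\big(\Lambda(u)-\Delta_u(h)\big).\qquad\square$$

So a control with finite $\Lambda$ must imitate $u^0$ near time $0$. The next lemma shows that it can nonetheless avoid the walls and eventually bring the mass to rest.

**Lemma 3.5 (strict feasibility)** *There is a control $u^+$, admissible on $[0,\infty)$, such that $\Lambda(u^+)<\infty$, $y^+(t)>0$ for all $t>0$, and $v^+(t)=0$ for all large $t$.*

**Proof.** We first perturb the switching times of $u^0$, and then slow the motion down.

*Step 1: a linear inequality.* Let
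$$G(z)=\theta f(\gamma z)-f(\gamma^2z)=\sum_{m\ge0}G_mz^m,\qquad\kappa=\frac1{\rho\zeta}>1 .$$
The rational function $G$ has no poles in the closed unit disc. Its positive zeros are $1/\kappa$ and $1$, both simple. Write
$$\Gamma(z)=\frac{G(z)}{1-z}=(1-\kappa z)\Gamma^{(1)}(z).$$
Let $\Gamma^{(2)}$ be the real polynomial with $\Gamma^{(2)}(0)=1$ whose zeros are those of $\Gamma^{(1)}$ in the closed unit disc, with multiplicity. It is positive on $[0,\infty)$.

By a theorem of Poincaré and Pólya (Theorem 56 in Ref. [9]), a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by $(1+z)^n$, for large $n$. Fix such an $n$ for $\Gamma^{(2)}$, and put $\Pi=(1+z)^n\Gamma^{(2)}/\Gamma^{(1)}$. The Taylor coefficients of $\Gamma$ and $\Pi$ are real and absolutely summable. They act on bounded two-sided sequences by convolution, as in $(\Gamma*d)_k=\sum_{m\ge0}\Gamma_md_{k-m}$.

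Define
$$a_k=\min\{\kappa^k,1\},\qquad c_k=-\sum_{j>k}\kappa^{k-j}a_j^2 .$$
Then $c_k-\kappa c_{k-1}=a_k^2$ and $c_k=O(a_k)$. For small $\eta>0$, let $d=\eta\,\Pi*c$. The sequence $a_k$ is nondecreasing, and $\Gamma\Pi=(1-\kappa z)(1+z)^n\Gamma^{(2)}$. Therefore, uniformly in $k$,
$$\sup_{j\le k}|d_j|=O(\eta a_k),\qquad(\Gamma*d)_k\ge\eta a_k^2.\tag{12}$$

*Step 2: the perturbed arc.* Let $s_k=\rho^k\exp\sum_{j\le k}d_j$, and let $u=w^k$ on $[s_k,s_{k+1})$. For a fixed $k$,
$$s_{k-m}/s_k=\gamma^me^{-\sigma_m},\qquad\sigma_m=d_k+\dots+d_{k-m+1}=O(m\eta a_k),$$
with $\sigma_0=0$. For small $\eta$, the geometric factors make the Taylor remainders summable, so
$$\frac{\alpha_k}{s_k}=-b\theta-\sum_mf_m\gamma^m\sigma_m+O(\eta^2a_k^2),\qquad\frac{\beta_k}{s_k^2}=-b\theta^2-2\sum_mf_m\gamma^{2m}\sigma_m+O(\eta^2a_k^2).$$
The minimum of the parabola in (9), divided by $s_k^2$, is thus
$$-\frac{\alpha_k^2}{2bs_k^2}-\frac{\beta_k}{2s_k^2}=-\sum_mG_m\sigma_m+O(\eta^2a_k^2)=(\Gamma*d)_k+O(\eta^2a_k^2).$$
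The last equality uses $\Gamma_l=-\sum_{m>l}G_m$, which holds because $G(1)=0$. By (12), for small $\eta$ and all $k$,
$$y_k\ge\tfrac12\eta a_k^2s_k^2\quad\text{on }[s_k,s_{k+1}].$$

Now consider the other three coordinates. As $\eta\to0$, we have $s_{k+1}/s_k\to\rho$ and $s_k^{-2}y_{k+i}(s_kt)\to y_i^0(t)$, uniformly in $k$ and in $t\in[1,2]$. For $i=1,2,3$, the function $y_i^0$ is positive on a neighborhood of $[1,\rho]$. Hence, for a fixed small $\eta$, we have $y>0$ on $(0,\infty)$, and the coordinates of $y(t)/t^2$ are bounded away from $0$ on $[1,\infty)$.

As $k\to-\infty$, we have $|s_k-\rho^k|=O((\rho\kappa)^k)=O(\zeta^{-k})$. So $u$ and $u^0$ differ on a subset of $[0,\rho^k]$ of measure $O(\zeta^{-k})$. At time $\rho^k$, therefore,
$$|v-v^0|=O(\zeta^{-k}),\quad|y-y^0|=O(\rho^k\zeta^{-k}),\quad|p|=O(\zeta^k),\quad|\dot p|=O(\rho^{-k}\zeta^k).$$
Thus $\Delta_u(\rho^k)$ stays bounded, and $\Lambda(u)<\infty$.

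*Step 3: coming to rest.* We change the control only after time $1$, which does not affect $\Lambda$. First replace it by $\tilde u=(1-\varepsilon)u$. For small $\varepsilon>0$, the new position
$$\tilde y(t)=(1-\varepsilon)y(t)+\varepsilon\big(y(1)+(t-1)v(1)\big)$$
is positive on $[1,\infty)$, and $\tilde v(t)/t$ is bounded there.

Next, let $\omega$ solve $\ddot\omega=-\varepsilon'/\omega$ with $\omega(1)=\dot\omega(1)=1$. Since $\dot\omega^2=1-2\varepsilon'\ln\omega$, the function $\omega$ is bounded above, and $\dot\omega$ decreases to $0$ at a finite time $T_0$. On $[1,T_0]$, put $y^+(t)=\tilde y(\omega(t))$. For small $\varepsilon'>0$,
$$\ddot y^+=\dot\omega^2\,\tilde u(\omega)-\varepsilon'\,\tilde v(\omega)/\omega\in(1-\varepsilon)U+\varepsilon U=U .$$
At time $T_0$ the velocity vanishes, and we use the control $0$ from then on. □

### 3.4 Quadratic costs

Fix a set point $x_*=(y_*,0)$ with $y_*\ge0$, and symmetric positive definite matrices $Q$ and $R$. The running cost along (7) is now
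$$\ell_0(x,u)=\tfrac12(x-x_*)\cdot Q(x-x_*)+\tfrac12u\cdot Ru .$$
The terminal cost $g$ is convex, lsc., nonnegative, and zero at $x_*$.

In the variable $x-x_*$, this is an $\mathcal{LCR}$ satisfying the Standing Assumptions, with $C$ the identity. Both $q$ and $r$ are quadratic forms restricted to polyhedra. If $y_*>0$, both polyhedra contain the origin in their interiors. We keep the coordinates of (7), so $x=0$ still means rest at the corner.

For $c>0$, let $\Lambda_c(u)=\Lambda(u(c\,\cdot))$. The next proof uses measure multipliers for the state constraint, as is standard; for convex problems, see Ref. [11].

**Lemma 3.6 (penalized minimizers)** *Let $c,\lambda>0$, and let $\bar u$ minimize*
$$F(u)+g(x(T)),\qquad F(u)=\int_0^T\ell_0(x,u)\,dt+\lambda\Lambda_c(u),$$
*over the controls admissible on $[0,T]$. Suppose that some admissible control has $\Lambda_c<\infty$, $y>0$ on $(0,T]$, and $x(T)\in\operatorname{int}\operatorname{dom}g$. Then $\bar u$ is a closed loop control for the problem without the penalty, and it is optimal for that problem from $(t,\bar x(t))$, for every $t\in(0,T)$.*

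**Proof.** Fix $h\in(0,T)$. Let $\mathcal U_h$ be the convex set of $U$-valued controls on $[0,T]$ that are admissible on $[0,h]$ and have $\Lambda_c<\infty$. For continuous $\eta:[h,T]\to\mathbb R^4$ and $z\in\mathbb R^8$, let
$$\psi(\eta,z)=\inf\{F(u)+g(x(T)+z)\mid u\in\mathcal U_h,\ y+\eta\ge0\text{ on }[h,T]\}.$$
The function $\psi$ is convex, finite at $(0,0)$, and, by hypothesis, bounded above near $(0,0)$ in the uniform norm. So it has a subgradient there. That is, there are a finite vector measure $\nu$ and a vector $\pi_T$ such that
$$F(u)+g(x(T)+z)\ge F(\bar u)+g(\bar x(T))-\int\eta\cdot d\nu+\pi_T\cdot z$$
whenever $u\in\mathcal U_h$ and $y+\eta\ge0$.

Taking $u=\bar u$ shows that
$$\nu\ge0,\qquad\int\bar y\cdot d\nu=0,\qquad\pi_T\in\partial g(\bar x(T)).\tag{13}$$
Taking $\eta=-y$ and $z=\bar x(T)-x(T)$ shows that $\bar u$ minimizes $F(u)-\int y\cdot d\nu+\pi_T\cdot x(T)$ over $\mathcal U_h$.

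For $t\in[h,T)$, and with $x$ the arc from $(t,\xi)$, define
$$\Psi_t(\xi,u)=\int_t^T\ell_0(x,u)\,ds-\int_{(t,T]}y\cdot d\nu+\pi_T\cdot x(T).$$
This is a differentiable convex function on $\mathbb R^8\times L^2$. Let $\pi(t)$ be its gradient in $\xi$ at $(\bar x(t),\bar u)$. By variation of constants and Fubini's theorem, its gradient in $u$ at that point is $s\mapsto R\bar u(s)+B^*\pi(s)$.

Changing $\bar u$ after time $h$ does not change $\Lambda_c$. So $\bar u$ minimizes $\Psi_h(\bar x(h),\cdot)$ over all $U$-valued controls. Hence, for almost all $s\in[h,T]$,
$$\big(R\bar u(s)+B^*\pi(s)\big)\cdot(u-\bar u(s))\ge0\quad\text{for all }u\in U.\tag{14}$$
This says that $\bar u(s)\in\partial r^*(-B^*\pi(s))$.

By (14) and convexity, every $U$-valued $u$ satisfies
$$\Psi_t(\xi,u)\ge\Psi_t(\bar x(t),\bar u)+\pi(t)\cdot(\xi-\bar x(t)).$$
By (13), the cost of any arc of (7) from $(t,\xi)$ is at least $\Psi_t(\xi,u)+g(\bar x(T))-\pi_T\cdot\bar x(T)$, with equality at $(\bar x(t),\bar u)$. So $\bar u$ is optimal from $(t,\bar x(t))$, and $\pi(t)\in\partial_\xi V(t,\bar x(t))$. As $h$ was arbitrary, the lemma follows. □

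**Theorem 3.7 (optimal feedback – failure for all quadratic weights)** *For the system (7), take any $T>0$, any $y_*\ge0$, any positive definite $Q$ and $R$, and any finite terminal cost $g$ as above. Then there is a continuum of closed loop controls from $(\tau,\xi)=(0,0)$ that are not optimal. Each of them is optimal from $(t,x(t))$ for every $t\in(0,T)$.*

**Proof.** The admissible controls form a weakly compact subset of $L^2$. So for $\lambda=1$ and each $c\in[1,\rho^4)$, the functional in Lemma 3.6 has a minimizer $\bar u_c$. The control $u^+(\cdot/c)$ from Lemma 3.5 satisfies the hypothesis of Lemma 3.6. Thus $\bar u_c$ is a closed loop control, it is optimal from every positive time, and $\Lambda_c(\bar u_c)<\infty$.

By Lemma 3.4, $\bar u_c(\rho^{-4j}\cdot)\to u^0(\cdot/c)$ in measure on bounded intervals. These limits are distinct for distinct $c\in[1,\rho^4)$, and hence so are the controls $\bar u_c$. Since the cost is strictly convex in $u$, at most one of them is optimal. □

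The conclusion does not depend on the formula used for $\Phi$. Suppose that a feedback law reproduces, almost everywhere in time, the unique optimal control from every initial pair in $\operatorname{dom}V$. Then each $\bar u_c$ obeys that law on $[t,T]$ for every $t>0$, and hence on $[0,T]$.

The second order dynamics are essential here. If (7) is replaced by $\dot y=u\in U$, $y\ge0$, with a quadratic running cost and a finite $g$, then all closed loop controls are optimal. Indeed, from $\xi'$ one can reach $\xi$ along a segment in time $O(|\xi-\xi'|)$, and then follow the optimal arc from $\xi$ with that delay, stopping at $T$. So $V(t,\cdot)$ is Lipschitz on bounded subsets of the orthant, uniformly for $t\in[0,T]$, and Lemma 2.1 applies.

## 4 Infinite horizon problems

The construction of stabilizing feedback, as in Section 4 of Ref. [12], rests on the infinite horizon problem. For the system (7) and the running cost $\ell_0$, let
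$$J(u)=\int_0^\infty\ell_0(x,u)\,dt,$$
and let $W(\xi)$ be the infimum of this integral over the arcs of (7) with $x(0)=\xi$. The function $W$ is convex, and it is lsc. by weak\* compactness of the $U$-valued controls. The optimal closed loop system is the autonomous inclusion
$$\dot x\in Ax+B\,\partial r^*(-B^*\partial W(x)).\tag{15}$$

Any arc of finite cost converges to $x_*$, since $x-x_*$ and $\dot x$ are square integrable. Also, every state $(y,0)$ with $y>0$ lies in $\operatorname{int}\operatorname{dom}W$. Indeed, from nearby states the mass can be stopped inside the orthant, and then moved along a segment to rest at $y_*$.

**Theorem 4.1 (optimal feedback – unbounded excursions)** *For the system (7), take any $y_*\ge0$ and any positive definite $Q$ and $R$. For every $K>0$, the inclusion (15) has a solution $x$ on $[0,\infty)$, with control $u$, such that*
$$x(0)=0,\qquad\sup_t|x(t)|>K,\qquad K<J(u)<\infty,\qquad\lim_{t\to\infty}x(t)=x_* .$$
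*This solution is optimal from $x(t)$ for every $t>0$. It is not optimal from $x(0)$ once $K$ exceeds the finite number $W(0)$.*

**Proof.** Let $u$ be admissible on $[0,\infty)$. Then $|v(t)|=O(t)$ and $|y(t)|=O(t^2)$, so $\Delta_u(\rho^k)=O((\rho\zeta)^k)\to0$ as $k\to\infty$. By (10),
$$\Lambda(u)\ge\int_0^\infty D(t,u(t))\,dt\ge0.\tag{16}$$
The controls $u^+(\rho^{-4j}\cdot)$ bring the mass to rest, after which it can be moved to $y_*$. By (11), this gives admissible controls with finite $J$ and arbitrarily small $\Lambda$.

For $\lambda>0$, let $u_\lambda$ minimize $J+\lambda\Lambda$ over the controls admissible on $[0,\infty)$. A minimizer exists by weak\* compactness and lower semicontinuity, and $J(u_\lambda)<\infty$. In particular, $x_\lambda(t)\to x_*$.

Since $\Lambda$ depends only on the control near $0$, the restriction of $u_\lambda$ to $[0,T]$ minimizes the functional in Lemma 3.6 with $c=1$ and $g=W$. For this terminal cost, $V(t,\cdot)=W$ for all $t$. For large $T$, the control $u^+$ satisfies the hypothesis of that lemma. So $x_\lambda$ solves (15), and
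$$\int_t^T\ell_0(x_\lambda,u_\lambda)\,ds+W(x_\lambda(T))=W(x_\lambda(t))\quad\text{for }0<t<T.$$
Letting $T\to\infty$ shows that $u_\lambda$ is optimal from $x_\lambda(t)$.

For every admissible $u$, we have $\Lambda(u_\lambda)\le\Lambda(u)+J(u)/\lambda$. Hence $\Lambda(u_\lambda)\to0$ as $\lambda\to\infty$. By (16) and Lemma 3.4, $x_\lambda\to x^0$ uniformly on bounded intervals. Since $\mathbf 1\cdot v^0(t)=(4b-9)t$ and $Q$ is positive definite, both $\sup_t|x_\lambda(t)|$ and $J(u_\lambda)$ tend to $\infty$. □

**Corollary 4.2 (loss of Lyapunov stability)** *In Theorem 4.1, let $y_*=0$. Then $W(0)=0$, but $W$ takes arbitrarily large finite values in every neighborhood of $0$. All optimal arcs from $\operatorname{dom}W$ converge to $0$, yet for all $\delta,K>0$ one of them starts in $\{|x|<\delta\}$ and leaves $\{|x|\le K\}$.*

**Proof.** Restart the solution from Theorem 4.1 at a small time $t>0$. The restarted arc is optimal. As $t\downarrow0$, we have $x(t)\to0$ and $W(x(t))\to J(u)>K$. □

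The corollary concerns a set point at the corner; no instability of an interior set point is asserted. We do not know whether Theorems 3.7 and 4.1 have analogues with fewer than four position coordinates, or with a box in place of the simplex $U$.
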